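# A Short Proof that Thick-Tailed Noise Cannot Create Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two variables are adjacent in a causal graph calls for a search over exponentially many conditioning sets. The Differentiable Adjacency Test of Amin and Wilson (2024) makes this search continuous by blending each conditioning variable with noise. Their main theorem says that, for thick-tailed noise, the continuous and discrete searches agree. Its published proof, however, needs a long multivariate tail estimate. Here we prove the theorem from one univariate inequality and dominated convergence. The proof also uses fewer hypotheses: it drops a convexity-type condition on the noise, and replaces a joint tail condition by a moment condition on each variable. For instance, Cauchy noise, which the original theorem excludes, is valid for all data with finite variance.

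## 1. Introduction

Testing-based causal discovery removes the edge between two variables when it finds a set of other variables that makes them conditionally independent (Spirtes et al., 1993). With $M$ candidate variables there are $2^M$ sets to try. Amin and Wilson (2024), whom we cite as AW, instead condition on noised versions of all the candidates and tune the noise levels by gradient descent.

The risk is that an intermediate noise level produces an independence that no set of variables produces. AW show that this can happen with Gaussian noise. Their Theorem 4.3 rules it out when the noise has thicker tails than the data.

The idea behind that theorem is simple: a very large noised value says almost nothing about the underlying variable. Unfortunately, the estimate used to make this precise is involved (AW, Appendix E.4). It sends all noised coordinates to infinity together and splits the posterior into a box and infinitely many shells. It then bounds the shells in three ranges while the box grows slowly with the observation.

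Here we avoid this estimate with two observations. First, noised variables can be removed one at a time, so the problem is one-dimensional. Second, conditional independence holds at almost every observed value, so we may choose which large values to examine. Just before the noise density $f$ first rises above a slowly decaying exponential, it satisfies

$$f(v)\,f(w-v)\le K f(w)\qquad\text{for all real } v. \tag{1}$$

At such values $w$, dominated convergence finishes the proof.

## 2. Related work

To our knowledge, AW's is the only earlier proof of the theorem. We keep their strategy of carrying independence to the limit of large observations.

That a posterior returns to the prior under an extreme, heavy-tailed observation goes back to Dawid (1973) and O'Hagan (1979). The use of an integrable bound on the likelihood ratio, and moment conditions on $1/f$, come from that work. Gagnon (2025) gives a short proof of a related result for regression. These results control all large observations and need regularity of $f$ to do so, such as a monotone logarithmic derivative. Condition (b) below plays that role for AW. We need only some large observations, and so can omit it.

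The idea that heavy tails give good behaviour along a subsequence, without such regularity, appears in Rudin (1973) and Foss and Korshunov (2007). They bound lower limits of convolution tails using subadditive functions, and our Lemma A.1 is an elementary argument in the same spirit. We invoke none of the results above.

Work on imperfect conditioning variables has mostly studied the opposite failure, in which noise or compression destroys an independence (Blom et al., 2018; Thams and Lundborg, 2026).

## 3. Background

Let $X,Y,Z_1,\dots,Z_M$ be real random variables. Write $[M]=\{1,\dots,M\}$ and $Z_S=(Z_m)_{m\in S}$. Let $N_1,\dots,N_M$ have densities $f_1,\dots,f_M$ and be independent of each other and of $(X,Y,Z_{[M]})$. For $\psi\in[0,1]^M$ define

$$\tilde Z_m=\psi_mZ_m+(1-\psi_m)N_m .$$

**Problem 3.1 (Separating set selection).** Decide whether $X\perp\!\!\!\perp Y\mid Z_S$ for some $S\subseteq[M]$.

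**Problem 3.2 (Separating representation search).** Decide whether $X\perp\!\!\!\perp Y\mid \tilde Z_{[M]}$ for some $\psi\in[0,1]^M$.

AW compare these problems under the following hypothesis.

**Assumption 3.3 (AW, Assumption E.6).** Each $f_m$ is positive, bounded and symmetric, and is decreasing and piecewise differentiable on $(0,\infty)$. In addition:

- **(a)** $(\log f_m)'(t)\to0$ as $t\to\infty$.
- **(b)** $(\log f_m)'(t)\le(\log f_m)'(t+1)$ for $t>0$.
- **(c)** For every $S\subseteq[M]$, almost every value of $Z_{[M]\setminus S}$, and all positive constants $h_m$,

$$\sum_{L=0}^\infty\frac{P\big(\max_{m\in S}|Z_m|\ge L+R \,\big|\, Z_{[M]\setminus S}\big)}{\prod_{m=1}^M f_m\big(h_m(L+2R+1)\big)}\to0\quad\text{as }R\to\infty .$$

As in AW's proof, piecewise differentiability is understood to let us recover $\log f_m$ by integrating its derivative. We use this only for large $t$.

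## 4. Equivalence of the two searches

In Section 4.1 we isolate the part of Assumption 3.3 that the proof needs. In Section 4.2 we state the theorem and outline the argument. In Section 4.3 we show that exponential tails do not suffice.

### 4.1 Weakening the tail assumption

Call a density $f$ *thick* if it is a positive, bounded, nonincreasing function of $|t|$ and

$$\frac{f(w-v)}{f(w)}\to1\quad\text{as }w\to\infty,\text{ for every real }v. \tag{2}$$

**Assumption 4.1 (Thick noise with a moment condition).** For each $m$, the density $f_m$ is thick and $E[1/f_m(hZ_m)]<\infty$ for all $h>0$.

**Proposition 4.2.** (Proof in Appendix A.2) Assumption 3.3 implies Assumption 4.1.

The converse fails. The Cauchy density violates (b) near $t=0$, yet it satisfies Assumption 4.1 whenever every $Z_m$ has finite variance.

### 4.2 Removing one noised variable at a time

**Theorem 4.3.** (Proof in Appendix A.2) Suppose Assumption 4.1 holds. If $X\perp\!\!\!\perp Y\mid\tilde Z_{[M]}$ for some $\psi$, then $X\perp\!\!\!\perp Y\mid Z_S$ for $S=\{m:\psi_m=1\}$. Problems 3.1 and 3.2 have the same answer.

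By Proposition 4.2, this contains AW's Theorem 4.3 in full.

Up to scale, a coordinate with $\psi_m<1$ has the form $V+N$, a signal plus independent noise with density $f$. Observing $V+N=w$ reweights the law of the other variables in proportion to $f(w-V)/f(w)$. This weight tends to $1$ by (2). At the values $w$ where (1) holds, it is bounded by the integrable variable $K/f(V)$. The independence therefore survives when this coordinate is deleted, and we repeat with the next one.

### 4.3 Exponential tails are not enough

The Laplace density meets every requirement of thickness except (2), and the theorem already fails for it.

**Example 4.4 (Laplace noise can create independence).** (Proof in Appendix A.1) Let $M=1$ and $f_1(t)=\frac12e^{-|t|}$. There are bounded $X,Y,Z_1$ that have no separating set but satisfy $X\perp\!\!\!\perp Y\mid\tilde Z_1$ at $\psi_1=\frac12$.

## 5. Conclusion

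The equivalence behind the Differentiable Adjacency Test follows from Bayes' rule, inequality (1) and dominated convergence.

Like the original theorem, our result concerns exact independence and relies on rare observations. A quantitative version for approximate independence would be closer to how the test is run. We also leave open AW's conjecture that a generic noise density suffices.

## Impact Statement

This work simplifies the justification of an existing method and introduces no new algorithm or data.

## References

Amin, A. N. and Wilson, A. G. Scalable and flexible causal discovery with an efficient test for adjacency. *ICML*, 2024. arXiv:2406.09177.

Blom, T., Klimovskaia, A., Magliacane, S., and Mooij, J. M. An upper bound for random measurement error in causal discovery. arXiv:1810.07973, 2018.

Dawid, A. P. Posterior expectations for large observations. *Biometrika*, 60:664–667, 1973.

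Foss, S. and Korshunov, D. Lower limits and equivalences for convolution tails. *Annals of Probability*, 35:366–383, 2007.

Gagnon, P. Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349, 2025.

O'Hagan, A. On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society, Series B*, 41:358–367, 1979.

Rudin, W. Limits of ratios of tails of measures. *Annals of Probability*, 1:982–994, 1973.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. Springer, 1993.

Thams, N. and Lundborg, A. R. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.

## Appendix A. Theory

### A.1 Counter-example

This subsection is not used in the proof of the theorem.

*Proof of Example 4.4.* Write $f=f_1$. Integration by parts gives $f*(u-u'')=u$ for every smooth, compactly supported $u$. Let $p$ be the uniform density on $[-1,1]$. Then $r=f*p$ is positive everywhere and smooth on $(-1,1)$.

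Take a smooth odd function $b\not\equiv0$ with compact support in $(-1,1)$, and put $q=b^2/r$. For small $\delta>0$,

$$\tfrac14\big[p+\delta(x+y)(b-b'')+\delta^2xy\,(q-q'')\big](z)$$

is a probability density for $(X,Y,Z_1)$ on $\{\pm1\}^2\times[-1,1]$. Convolving with $f$, we find that $(X,Y,Z_1+N_1)$ has density

$$\tfrac14\,r\,(1+\delta xb/r)(1+\delta yb/r).$$

This factorizes, so $X\perp\!\!\!\perp Y\mid Z_1+N_1$.

The empty set does not separate $X$ and $Y$, since $\mathrm{Cov}(X,Y)=\delta^2\int q>0$. If $Z_1$ separated them, their conditional covariance would vanish, which means $q-q''=2(b-b'')^2\ge0$. Then $q=f*(q-q'')$ would be everywhere positive or identically zero, and it is neither. ∎

### A.2 Proof of Theorem 4.3

We first check the assumption. We then prove inequality (1), use it to delete one noised variable, and iterate.

#### Verifying the assumption

*Proof of Proposition 4.2.* Set $f_m(0)=\sup_{t>0}f_m(t)$, which does not change the law of $N_m$. Integrating (a) between $w-v$ and $w$ gives (2), so $f_m$ is thick.

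Fix $h>0$. Apply (c) with $S=[M]$ and all constants equal to $h$, and choose $R>0$ for which the series is finite. Since $f_m$ is monotone,

$$E\frac1{f_m(hZ_m)}\le\frac1{f_m(hR)}+\sum_{L=0}^\infty\frac{P(|Z_m|\ge L+R)}{f_m\big(h(L+2R+1)\big)} .$$

The other densities are bounded, so this sum is at most a constant times the series in (c). ∎

#### Choosing the observations

**Lemma A.1 (Good observations).** If $f$ is thick, there are a constant $K$ and numbers $T_n\to\infty$ such that (1) holds for every $w\in[T_n-1,T_n]$.

*Proof.* Rescale to $g=f/(e\sup f)$, so that $g\le1/e$. For $n\ge1$ let

$$T=T_n=\inf\{t\ge0: g(t)>e^{-t/n}\}.$$

Then $T\ge n$ because $g\le1/e$. Also $T<\infty$, because $g(k+1)/g(k)\to1$ implies $k^{-1}\log g(k)\to0$. The definition of $T$ and the monotonicity of $g$ give

$$g(t)\le e^{-\min(|t|,T)/n}\ \text{ for all }t,\qquad g(t)\ge e^{-T/n}\ \text{ for }|t|\le T. \tag{3}$$

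Let $w\in[T-1,T]$. For every $v$, the triangle inequality gives $\min(|v|,T)+\min(|w-v|,T)\ge w$. Hence

$$g(v)\,g(w-v)\le e^{-w/n}\le e\cdot e^{-T/n}\le e\,g(w).$$

This is (1) with $K=e^2\sup f$. ∎

#### Deleting one noised variable

**Lemma A.2 (Deletion).** Let $V$ be a real random variable and $C$ a random vector. Let $N$ be independent of $(X,Y,V,C)$ and have a thick density $f$ with $E[1/f(V)]<\infty$. If $X\perp\!\!\!\perp Y\mid(C,V+N)$, then $X\perp\!\!\!\perp Y\mid C$.

*Proof.* Fix Borel sets $A,B$, and put $\alpha=\mathbf 1_A(X)$ and $\beta=\mathbf 1_B(Y)$. Let $E_c$ denote expectation under the conditional law of $(X,Y,V)$ given $C=c$. For $\xi\in\{1,\alpha,\beta,\alpha\beta\}$ define

$$G_\xi(c,w)=E_c[\xi\,f(w-V)].$$

Given $C=c$, the variable $V+N$ has the positive density $G_1(c,\cdot)$. By Bayes' rule, $E[\xi\mid C=c,\,V+N=w]=G_\xi(c,w)/G_1(c,w)$. The assumed independence therefore says that, for almost every $c$,

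$$G_{\alpha\beta}\,G_1=G_\alpha\,G_\beta\quad\text{at Lebesgue-almost every }w. \tag{4}$$

Fix such a $c$ for which also $E_c[1/f(V)]<\infty$, as holds almost surely. In each interval of Lemma A.1 pick a point $w_n$ where (4) holds.

The ratio $f(w_n-V)/f(w_n)$ tends to $1$ by (2) and is at most $K/f(V)$ by (1). Dominated convergence gives $G_\xi(c,w_n)/f(w_n)\to E_c[\xi]$. Dividing (4) by $f(w_n)^2$ and letting $n\to\infty$ yields $E_c[\alpha\beta]=E_c[\alpha]\,E_c[\beta]$. ∎

#### Completing the proof

*Proof of Theorem 4.3.* Suppose $X\perp\!\!\!\perp Y\mid\tilde Z_I$ for some $I\subseteq[M]$, and let $m\in I$ have $\psi_m<1$. Then

$$\frac{\tilde Z_m}{1-\psi_m}=V+N_m,\qquad V=\frac{\psi_m}{1-\psi_m}Z_m .$$

We have $E[1/f_m(V)]<\infty$, by Assumption 4.1 if $\psi_m>0$ and trivially if $\psi_m=0$. With $C=\tilde Z_{I\setminus\{m\}}$, the noise $N_m$ is independent of $(X,Y,V,C)$. Lemma A.2 gives $X\perp\!\!\!\perp Y\mid\tilde Z_{I\setminus\{m\}}$.

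Starting from $I=[M]$, delete every such $m$ in turn. What remains is $S=\{m:\psi_m=1\}$, and $\tilde Z_S=Z_S$.

Conversely, suppose $X\perp\!\!\!\perp Y\mid Z_S$, and let $\psi$ be the indicator of $S$. Then $\tilde Z_{[M]}$ consists of $Z_S$ and noise independent of $(X,Y,Z_S)$, so $X\perp\!\!\!\perp Y\mid\tilde Z_{[M]}$. ∎

#### A.2.1 Discussion of Theorem 4.3

Condition (2) can be weakened further. It is enough that $f(t)e^{\varepsilon t}$ is unbounded on $[0,\infty)$ for every $\varepsilon>0$, since this keeps each $T_n$ finite. For $n\ge2$, take $T=T_{n^2}$ and choose $w_n\in[T-2n,T-n]$ where (4) holds. Then (3), with $n^2$ in place of $n$, and the same triangle inequality give

$$\mathbf 1\{|v|\le n\}\le e^{T/n^2}g(w_n-v)\le e^{2/n}\min\big\{e^{|v|/n^2},\,1/g(v)\big\}.$$

The middle term is a constant multiple of $f(w_n-v)$, tends to $1$, and is at most $e/g(v)$. It can therefore replace $f(w_n-v)/f(w_n)$ in the proof of Lemma A.2. Example 4.4 shows that "every $\varepsilon$" cannot be relaxed to "some $\varepsilon$".
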